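# A Kalman–Yakubovich–Popov Lemma of Fixed Size for Coupled Differential-Difference Equations with One Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article shows that, for linear coupled differential-difference equations with one constant delay, the size of an exact Lyapunov-Krasovskii certificate is bounded in terms of the dimensions alone. Every strict $L_2$-gain bound of an exponentially stable system is proved by a coercive complete quadratic functional with a semi-separable exponential kernel, whose rank is polynomial in the numbers of states, delay channels and inputs. The exponents depend on the system, but the bound on the rank does not depend on the delay, the coefficients or the margin. More generally, if the difference operator is stable and there are no imaginary characteristic roots, every strict quadratic frequency inequality is equivalent to feasibility of a linear matrix inequality of polynomially bounded size, for a suitable filter and suitable exponents. Separable kernels admit no such bound in any basis. The proof rests on a sum-of-squares representation, with uniform degree bounds, of nonnegative quasi-polynomial matrices. Applications to closed loops and to affine families of controllers are given.

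## 1. Introduction

Computation with the complete quadratic Lyapunov-Krasovskii functional requires a finite parametrization of its kernel. Piecewise linear functions were used by Gu (1997), polynomials by Peet et al. (2009) and Seuret and Gouaisbaut (2015), and solutions of linear differential equations by Feng and Nguang (2016). Each choice gives a sequence of linear matrix inequalities (LMIs) of growing size.

Miao, Peet and Gu (2017) consider separable kernels $Z^T(s)\Gamma Z(\theta)$ with an arbitrary basis $Z$. They invert the associated operator and use the inverse for controller synthesis. The advantage of their formulation is that its cost is governed by the numbers of states and delay channels. That cost, however, also depends on the rank of the kernel. The question addressed here is how large the rank must be if no conservatism is allowed.

The existing exactness results for these LMIs are asymptotic. Peet and Bliman (2011) studied the conservatism of polynomial parametrizations. Bajodek et al. (2022) proved that the Legendre stability LMIs become feasible at an order which they estimate from the delay, the coefficients and the Lyapunov matrix. The size of the finite stability tests based on that matrix also depends on the data; see Aleksandrova (2026).

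For stability alone, a closed-form functional with a semi-separable kernel is classical (Infante and Castelan, 1978), because the Lyapunov equation is linear. Gain and passivity bounds lead instead to an operator Riccati equation, whose solution is known abstractly (Yakubovich, 1974; Scholl, 2023). Finite LMIs for such bounds are used as sufficient conditions; see, for example, El Haskouki and Gernandt (2026).

Consider the system
$$
\dot x=Ax+Bw+B_dd,\qquad y=Cx+Dw+D_dd,\qquad w(t)=y(t-r), \tag{1}
$$
where $x\in\mathbb R^n$, $y\in\mathbb R^m$, $d\in\mathbb R^p$ and $n,m,p\ge1$. It covers retarded and neutral equations, and commensurate delays at the price of a larger $m$. Let $v=(x,w,d)$ and let the supply rate $W(v)$ be a real quadratic form. For an $L_2$-gain bound, $W=\gamma^2|d|^2-|e|^2$ with an output $e$ linear in $v$. We seek a functional
$$
V(\psi,\phi)=\psi^TP\psi+2\psi^T\!\int_{-r}^0\!Q\phi\,d\theta+\int_{-r}^0\!\int_{-r}^0\!\phi^T(s)R(s,\theta)\phi(\theta)\,ds\,d\theta+\int_{-r}^0\!\phi^TS\phi\,d\theta \tag{2}
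$$
which, for some $\epsilon>0$ and along all solutions, satisfies
$$
V(x(t),y_t)-V(x(0),y_0)\le\int_0^t\big(W(v)-\epsilon|v|^2\big)\,d\tau . \tag{3}
$$

Section 3 shows that a separable kernel may need rank proportional to $r$, whatever the basis. This changes when $\Gamma$ is allowed to be nonsymmetric, with $\Gamma$ used for $s\ge\theta$ and $\Gamma^T$ for $s<\theta$. For an exponentially stable system and a supply rate with $W(x,w,0)\le0$, rank $(n+m+p)^c$ then suffices whenever (3) can be satisfied at all. Here $c$ is an absolute constant, and (3) is certified by an LMI of polynomially bounded size (Theorems 8 and 9). Thus, with exponents adapted to the problem, the sequence of LMIs stops at a level fixed by the dimensions.

The idea is as follows. Take $r=1$. A frequency inequality for (1) says that a polynomial matrix $F(\omega,z)$ is positive on the helix $z=e^{-j\omega}$, which lies on the cylinder $\omega\in\mathbb R$, $|z|=1$. Since the helix keeps winding, it can avoid the region where $F$ fails to be positive only if that region projects to a few short intervals. On these intervals we interpolate the delay at nearby complex zeros of quasi-polynomials formed from $F$. The interpolation error is then small relative to the margin, however small the margin is. What remains is an algebraic inequality in two variables, for which we construct a sum-of-squares certificate with uniform degree bounds.

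## 2. Preliminaries

The state of (1) is $(x(t),y_t)\in\mathbb R^n\times L_2([-r,0];\mathbb R^m)$, where $y_t(\theta)=y(t+\theta)$. Inputs are locally square integrable. Quadratic forms are extended to complex vectors as Hermitian forms. Put
$$
\Delta(s)=\begin{bmatrix}sI-A&-e^{-sr}B\\-C&I-e^{-sr}D\end{bmatrix}.
$$
Exponential stability implies that $\rho(D)<1$ and that $\det\Delta(s)\ne0$ for $\operatorname{Re}s\ge0$ (Hale and Verduyn Lunel, 1993).

A *harmonic solution* of (1) is a complex solution proportional to $e^{j\omega t}$, $\omega\in\mathbb R$. The *frequency inequality* is the requirement that, for some $\epsilon>0$,
$$
W(v)\ge\epsilon|d|^2\quad\text{for all harmonic solutions.} \tag{4}
$$
For a stable system and $W=\gamma^2|d|^2-|e|^2$, it says that the $H_\infty$ norm is less than $\gamma$. Inequality (3) implies (4), because $V$ is constant along a harmonic solution.

A *list of exponents* $\Lambda$ is a finite list of complex numbers, with repetitions, that is closed under conjugation. Let $E_\Lambda$ be the span of the functions $\theta^ie^{-\lambda\theta}$, where $\lambda\in\Lambda$ and $i$ is less than the multiplicity of $\lambda$.

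**Definition 1:** The kernel in (2) is *separable of rank at most $k$* if $R(s,\theta)=Z^T(s)\Gamma Z(\theta)$, with $\Gamma=\Gamma^T$ and a square integrable $k\times m$ matrix $Z$. It is *semi-separable of rank at most $k$* if this formula holds for $s>\theta$ with an arbitrary $\Gamma$, and $R(s,\theta)=R^T(\theta,s)$. It is *exponential* if, in addition, the entries of $Z$ and $Q$ lie in $E_\Lambda$ for a list of at most $k$ exponents.

A quantity is *polynomially bounded* if it is bounded by a universal polynomial in the dimensions and degrees named in the statement concerned. The letter $c$ denotes absolute constants, which may change from line to line.

We use the strict Kalman–Yakubovich–Popov lemma in the following form, which needs no assumption on $(\mathbf A,\mathbf B)$.

**Lemma 1** (Balakrishnan and Vandenberghe, 2003). *Let $\mathbf A,\mathbf B$ be real matrices and $M(\eta,u)$ a real quadratic form. There is $\mathbf P=\mathbf P^T$ making $2\eta^T\mathbf P(\mathbf A\eta+\mathbf Bu)+M(\eta,u)$ negative definite if and only if $M(0,u)<0$ for $u\neq0$, and $M(\eta,u)<0$ for all complex $(\eta,u)\ne0$ that satisfy $j\omega\eta=\mathbf A\eta+\mathbf Bu$ for some $\omega\in\mathbb R$.*

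Rescaling time changes no rank or degree, so **outside Section 3 we take $r=1$**. Given $\Lambda$, let the column $Z(\theta)$ be a real orthonormal basis of $E_\Lambda\subset L_2(-1,0)$. Then $Z'=-LZ$ for a matrix $L$ with eigenvalues $\Lambda$. For any signal $\xi$, the moments $\zeta(t)=\int_{-1}^0Z(\theta)\otimes\xi(t+\theta)\,d\theta$ satisfy
$$
\dot\zeta=(L\otimes I)\zeta+Z(0)\otimes\xi(t)-Z(-1)\otimes\xi(t-1). \tag{5}
$$
For $j\omega\notin\Lambda$ define
$$
\alpha_0=(j\omega I-L)^{-1}Z(0),\quad \alpha_1=(j\omega I-L)^{-1}Z(-1),\quad \beta(\omega,z)=1-|\alpha_0-z\alpha_1|^2 . \tag{6}
$$
The function $\beta$ is the remainder in Bessel's inequality, extended from the helix to the cylinder.

**Lemma 2.** *Let $j\omega\notin\Lambda$.*

*(i) $\beta(\omega,e^{-j\omega})$ is positive, and tends to $1$ as $|\omega|\to\infty$.*

*(ii) Let $\lambda_1,\dots,\lambda_k$ be part of the list $\Lambda$, with $|\operatorname{Re}\lambda_i|\le\rho$. If $\beta(\omega,z)\ge0$, then*
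$$
|z-e^{-j\omega}|\le\frac{2e^{\rho}}{(k-1)!}\prod_{i=1}^k|j\omega-\lambda_i| .
$$

**Proof.** Integration by parts gives $\alpha_0-e^{-j\omega}\alpha_1=\int_{-1}^0Ze^{j\omega\theta}d\theta$. Thus $\beta(\omega,e^{-j\omega})$ is the squared distance from $e^{j\omega\theta}$ to $E_\Lambda$, which is positive. The limit follows from (6).

For (ii), let $u=b^TZ\in E_\Lambda$ be the divided difference of $\lambda\mapsto e^{-\lambda(1+\theta)}$ at $\lambda_1,\dots,\lambda_k$. The Hermite–Genocchi formula gives $|b|=\|u\|\le e^\rho/(k-1)!$. The unique solution $g\in E_\Lambda$ of $g'+j\omega g=u$ is $b^T(j\omega I-L)^{-1}Z$. It is also the divided difference of $e^{-\lambda(1+\theta)}/(j\omega-\lambda)$. Evaluation at $\theta=-1$ yields
$$
b^T\alpha_1=\prod_i(j\omega-\lambda_i)^{-1}.
$$
Both $\alpha_0-z\alpha_1$ and $\alpha_0-e^{-j\omega}\alpha_1$ have norm at most $1$, so $|z-e^{-j\omega}||\alpha_1|\le2$. The Cauchy–Schwarz inequality completes the proof. ∎

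## 3. Separable Kernels

In this section we show that no choice of basis bounds the rank of a separable kernel, even for stability. Fix a nonzero real $g\in C_c^\infty(0,1)$. Put $\hat g=(\frac{d}{dt}+1)^3g$ and $\mu=\|\hat g\|/\|g'\|$, with $L_2$ norms. Consider (1) with $d=0$, $D=0$ and
$$
A=\begin{bmatrix}0&1&0\\0&0&1\\-1&-3&-3\end{bmatrix},\quad B=\begin{bmatrix}0&0\\1&0\\-3&-1\end{bmatrix},\quad C=\mu\begin{bmatrix}1&0&0\\0&1&0\end{bmatrix}.
$$

**Proposition 1:** *This system is exponentially stable for every $r>0$. Suppose that a functional (2) is nonnegative, has continuous $S$ and a separable kernel of rank at most $k$, and satisfies $\dot V\le-\epsilon|x|^2$ along all solutions, with $\epsilon>0$. Then $2k\ge\lfloor r/2\rfloor$.*

**Proof.** The matrix
$$
C(sI-A)^{-1}B=\frac{\mu}{(s+1)^3}\begin{bmatrix}1\\s\end{bmatrix}\begin{bmatrix}s&-1\end{bmatrix}
$$
is nilpotent. Hence $\det\Delta(s)=(s+1)^3$, and this retarded system is exponentially stable.

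Take $\psi=0$ and histories of unit norm that concentrate at a point of $(-r,0)$. Their contribution to the finite-rank term tends to zero, and they are simply translated until they reach $-r$. Since $V$ is nonnegative and nonincreasing, $S(\theta)$ is positive semidefinite and nondecreasing in $\theta$. Put $S_*=S(-r/2)$ and $\|\phi\|_*^2=\int\phi^TS_*\phi$.

Starting from $x(0)=0$, the inputs $w^1=(\hat g,0)$ and $w^2=(0,\hat g)$ produce nonzero states $x$ supported in $(0,1)$. The outputs are $y^1=\mu(g',g'')$ and $y^2=-\mu(g,g')$. The cross terms integrate to zero, so
$$
\|y^1\|_*^2+\|y^2\|_*^2\ge\mu^2\|g'\|^2\operatorname{tr}S_*=\|w^1\|_*^2+\|w^2\|_*^2 .
$$
Choose $i$ with $\|y^i\|_*\ge\|w^i\|_*$.

Let $J=\lfloor r/2\rfloor$, and take $\psi=0$ and $\phi(\theta)=\sum_{l=0}^{J-1}a_lw^i(\theta+r-l)$. This history is supported in $[-r,-r/2]$. At time $J$ we have $x(J)=0$ and $y_J(\theta)=\sum_la_ly^i(\theta+J-l)$, which is supported in $[-r/2,0]$.

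If $J>2k$, there are $a_l$, not all zero, such that $\int Z\phi=\int Zy_J=0$. Then
$$
V(0,y_J)\ge\|y_J\|_*^2\ge\|\phi\|_*^2\ge V(0,\phi).
$$
This contradicts $\dot V\le-\epsilon|x|^2$, because $x\not\equiv0$ on $[0,J]$. ∎

## 4. Sum-of-Squares Representation

In this section we characterize the matrices that are positive semidefinite on the helix. For $a,b\ge1$, we say that
$$
F(\omega,z)=\sum_{|k|\le b}F_k(\omega)z^k
$$
has *type $(a,b)$* if the $F_k$ are polynomial matrices of degree at most $a$ and $F$ is Hermitian on the cylinder. The first two lemmas choose the exponents.

**Lemma 3.** *Let $f\ne0$ be scalar, of type $(a,b)$, and nonnegative on the helix. Then the set*
$$
U=\{\omega\in\mathbb R:\ f(\omega,z)<0\text{ for some }|z|=1\}
$$
*is covered by $4ab+1$ intervals of length $2\pi(a+2)$.*

**Proof.** If $f$ does not depend on $z$, then $U$ is empty. Otherwise let $g$ be the product of the distinct irreducible factors of $z^bf$ that involve $z$. Delete from $\mathbb R$ the zeros of the resultant of $g$ and $\partial_zg$ with respect to $z$, and the zeros of the leading $z$-coefficient of $z^bf$. At most $(4b-1)a+a$ points are deleted.

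On each remaining interval $I$, the distinct roots in $z$ are analytic functions of $\omega$ that never meet. The nonzero roots are permuted by $z\mapsto1/\bar z$. Hence a root that is unimodular at one point of $I$ is unimodular throughout $I$. The unimodular roots divide the part of the cylinder over $I$ into regions on which $f$ has constant sign.

Suppose $I$ meets $U$. There is a unimodular root, since otherwise $f$ would be negative on the helix. So there are continuous $\varphi_1<\varphi_2$ on $I$ such that $e^{-j\varphi_1}$ and $e^{-j\varphi_2}$ are roots, and $f(\omega,e^{-j\varphi})<0$ for $\varphi_1(\omega)<\varphi<\varphi_2(\omega)$.

Each root satisfies an irreducible equation of degree at most $a$ in $\omega$. It is therefore constant or takes each value at most $a$ times. Thus the range of each $\varphi_i$ has length at most $2\pi(a+1)$. The helix avoids the negative region, so $\omega-(\varphi_1+\varphi_2)/2$ avoids $2\pi\mathbb Z$, and its range has length at most $2\pi$. Hence $|I|\le2\pi(a+2)$. Since $U$ is open, it lies in the closures of the intervals that it meets. ∎

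The next proof includes a crude form of the uniform zero counts for exponential polynomials (Tijdeman, 1971).

**Lemma 4.** *Let $f$ be as in Lemma 3 and let $\omega_0\in\mathbb R$. There is a polynomially bounded number of points $\lambda_i$ such that, for every list $\Lambda$ containing them with their multiplicities,*
$$
|\omega-\omega_0|\le1,\quad j\omega\notin\Lambda,\quad |z|=1,\quad\beta(\omega,z)\ge0\quad\Longrightarrow\quad f(\omega,z)\ge0 .
$$
*If $f>0$ on the helix, no $\lambda_i$ lies on the imaginary axis.*

**Proof.** Write
$$
g(u)=f(\omega_0+u,e^{-j(\omega_0+u)})=\sum_{|k|\le b}\sum_{i=0}^a g_{ki}u^ie^{-jku}.
$$
There are $M=(a+1)(2b+1)$ coefficients. Scale $f$ so that $\sum|g_{ki}|=1$. Then $|g|\le e^{cM}$ for complex $|u|\le9$, and
$$
|f(\omega,z)-f(\omega,z')|\le b|z-z'|\qquad(|\omega-\omega_0|\le1,\ |z|=|z'|=1). \tag{7}
$$

The functions $u^ie^{-jku}$ are a fundamental system of a differential equation of order $M$. Hence the matrix that maps $(g_{ki})$ to $(g^{(l)}(0))_{l<M}$ is invertible. Its entries are Gaussian integers of modulus at most $M^M$, so its determinant has modulus at least $1$. Cramer's rule and Cauchy's estimates give a complex point $u_*$ with $|u_*|\le1$ and $|g(u_*)|\ge e^{-cM^3}$.

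Let $u_1,\dots,u_N$ be the zeros of $g$ in $|u-u_*|\le4$, with multiplicity. Jensen's formula on $|u-u_*|\le8$ gives $N\le cM^3$. Write $g=g_0g_1$ with $g_0=\prod(u-u_i)$. On $|u-u_*|=8$ we have $|g_0|\ge1$, so $|g_1|\le G:=e^{cM}$ inside that circle. Also $|g_1(u_*)|\ge4^{-N}e^{-cM^3}$.

The function $\log(G/|g_1|)$ is nonnegative and harmonic in $|u-u_*|<4$. By Harnack's inequality, its values on $|u-u_*|\le2$ are at most three times its value at $u_*$. Therefore, with an absolute constant $c_1$,
$$
g(u)\ge e^{-c_1M^3}|g_0(u)|\qquad(-1\le u\le1). \tag{8}
$$

Take the points $j(\omega_0+u_i)$ together with $k$ copies of $j\omega_0-1$. Their real parts have modulus at most $5$. If $\beta(\omega,z)\ge0$ and $u=\omega-\omega_0\in[-1,1]$, Lemma 2 gives
$$
|z-e^{-j\omega}|\le\frac{2^{k+1}e^5}{(k-1)!}\,|g_0(u)| .
$$
Choose $k\le cM^3$ so that $b\,2^{k+1}e^5/(k-1)!\le e^{-c_1M^3}$. Then (7) and (8) give $f(\omega,z)\ge0$. If $f>0$ on the helix, no $u_i$ is real, which proves the last assertion. ∎

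The next two lemmas are algebraic. They use the following classical results.

- **Hilbert (1893)**; see also Blekherman et al. (2024). If $f$ is a nonnegative real ternary form of degree $k\ge4$, there is a nonzero nonnegative form $f_1$ of degree $k-4$ such that $ff_1$ is a sum of three squares of forms.
- **Witt (1937).** A nondegenerate ternary quadratic form over $\mathbb R(\omega)$ that is indefinite for all but finitely many real $\omega$ has a nontrivial zero over $\mathbb R(\omega)$.

Lemma 5 is a matrix version, with degree bounds, of the theorem of Cassels (1964). Its lattice argument follows the proof of Harder's theorem on forms over polynomial rings (see Scharlau, 1985).

**Lemma 5.** *Let $F(\omega,u)$ be a $q\times q$ polynomial matrix of total degree at most $a$, and of degree at most $2k$ in $u$. If $F$ is Hermitian and positive semidefinite on $\mathbb R^2$, then $F=H^*H$, where $H$ has at most $4q$ rows and is a polynomial of degree at most $k$ in $u$. Its coefficients are rational functions of $\omega$ of polynomially bounded degree.*

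**Proof.** Iterating Hilbert's theorem from a nonzero nonnegative form $f_0$ gives forms $f_1,\dots,f_l$ with $\deg f_l\le2$, and
$$
f_0\,(f_1\cdots f_l)^2=(f_0f_1)(f_1f_2)\cdots(f_{l-1}f_l)\,f_l .
$$
By Euler's four-square identity, the right side is a sum of four squares. Its degree is $O((\deg f_0)^2)$.

After a symmetric permutation, Gaussian elimination gives $F=\sum_i(D_i/D_{i-1})\,l_i^*l_i$. Here $D_0=1$, the $D_i$ are the nonzero leading principal minors, and the entries of the rows $l_i$ are quotients of minors. Apply the preceding paragraph to the homogenization of each $D_iD_{i-1}$. We obtain $F=G^*G$, where $G$ has $N\le4q$ rows and is rational in $(\omega,u)$ with polynomially bounded degree.

It remains to remove $u$ from the denominators. Let $\mathcal O=\mathbb C(\omega)[u]$, where conjugation fixes $\omega$ and $u$. For an $\mathcal O$-module $\mathcal N\subset\mathbb C(\omega,u)^N$, let $\mathcal N^\#$ be the set of $v$ such that $w^*v\in\mathcal O$ for all $w\in\mathcal N$. If $\mathcal N$ is finitely generated of rank $N$, then $\mathcal N^{\#\#}=\mathcal N$. Put
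$$
\mathcal M=G\mathcal O^q,\qquad\mathcal L=\mathcal M+(\mathcal O^N\cap\mathcal M^\#).
$$
The module $\mathcal L$ is finitely generated of rank $N$. Since $G^*G$ is polynomial, $\mathcal M\subset\mathcal M^\#$. Since $\mathcal O^N\cap\mathcal M^\#=(\mathcal O^N+\mathcal M)^\#$, we get
$$
\mathcal L^\#=\mathcal M^\#\cap(\mathcal O^N+\mathcal M)=\mathcal L . \tag{9}
$$
Thus $Y^*Y$ is a unimodular matrix over $\mathcal O$ for every basis matrix $Y$ of $\mathcal L$.

Choose $Y$ column reduced. This means that $Y=(Y_\infty+O(1/u))\operatorname{diag}(u^{k_i})$, with $Y_\infty$ invertible over $\mathbb C(\omega)$. The $i$th diagonal entry of $Y^*Y$ has degree exactly $2k_i$, so $k_i\ge0$. The determinant has degree $2\sum k_i=0$. Hence every $k_i$ is zero. Replacing $Y$ by $YY_\infty^{-1}$, we have $Y\to I$ as $u\to\infty$. The polynomial matrix $Y^*Y$ therefore equals $I$.

Set $H=Y^*G$. It has entries in $\mathcal O$ because $\mathcal M\subset\mathcal L^\#$, and $H^*H=F$. Comparing diagonal entries gives $\deg_uH\le k$.

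We now bound the degree in $\omega$. An element $v\in\mathcal L$ that vanishes at $u=\infty$ is zero, because $Y^*v$ is a polynomial. By (9), the $i$th column of $Y$ is therefore the unique $v$ for which
$$
v=v_0+Gv_1,\qquad G^*v=v_2,\qquad v(\infty)=\text{the $i$th unit vector}
$$
can be solved with vectors $v_0,v_1,v_2$ over $\mathcal O$. We may reduce $v_1$ modulo a common denominator of $G$. All three unknowns then have polynomially bounded degree in $u$.

After clearing denominators, these conditions are a consistent linear system over $\mathbb C(\omega)$ for the coefficients of $v_0,v_1,v_2$. Its size and the degrees of its entries are polynomially bounded. By Cramer's rule it has a solution of polynomially bounded degree. Finally, $v_2^*$ is the $i$th row of $H$. ∎

**Lemma 6.** *Let $\tilde\beta$ be a nondegenerate binary quadratic form over $\mathbb R(\omega)$, with coefficients of degree at most $a$. Suppose it takes a positive value for all but finitely many real $\omega$. Then a linear change of variables over $\mathbb R(\omega)$, of degree $O(a)$, brings it to the form $\tau_0^2-\kappa\tau_1^2$ with $\kappa\ne0$.*

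**Proof.** Let $G$ be the form $\tilde\beta(\tau)-t^2$ with denominators cleared, and let $G(\cdot,\cdot)$ be its bilinear form. Its coefficients have degree at most $k=O(a)$. By Witt's theorem it has a nonzero polynomial zero $v$. Take $v$ of least degree, attained, say, by $v_1$. We bound this degree by the descent of Cassels (1955); see Prestel (1987) for function fields.

Suppose $\deg v>2k$. Choose a polynomial $w_1\neq0$ of degree at most $2k$ such that the coefficients of $\omega^{-1},\dots,\omega^{-k}$ in the expansion of $(w_1/v_1)v$ at infinity vanish. These are $2k$ linear conditions on $2k+1$ unknowns. Let $w=(w_1/v_1)v+\delta$ be the polynomial part of that vector. Then $\deg w\le2k$ and $\deg\delta\le-k-1$.

By minimality $G(w)\ne0$. Hence
$$
G(w)v-2G(v,w)w=G(\delta)v-2G(v,\delta)\delta
$$
is a nonzero multiple of a reflection of $v$, and so a nonzero polynomial zero of $G$. The right side has degree less than $\deg v$, a contradiction. Thus $\deg v\le2k$.

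Write $v=(\tau,t)$. If $t\ne0$, then $\tilde\beta(\tau/t)=1$. If $t=0$, then $\tilde\beta$ is a product of two independent linear forms, and again takes the value $1$. Complete a vector with value $1$ to an orthogonal basis. Only a fixed number of rational operations is involved. ∎

**Theorem 7.** *Let $F$ be a $q\times q$ matrix of type $(a,b)$. Then $F(\omega,e^{-j\omega})\succeq0$ for all real $\omega$ if and only if*
$$
|\sigma(\omega)|^2F(\omega,z)=H_0^*H_0+\beta(\omega,z)\,H_1^*H_1\qquad(|z|=1,\ j\omega\notin\Lambda) \tag{10}
$$
*for some list $\Lambda$, some scalar polynomial $\sigma\ne0$, and some polynomial matrices $H_0(\omega,z)$, $H_1(\omega,z)$ of degrees at most $b$, $b-1$ in $z$. The length of $\Lambda$ and all degrees in $\omega$ can be taken at most $(a+b+q)^c$. If $F\succ0$ on the helix, $\Lambda$ can also be taken to avoid the imaginary axis.*

**Proof.** Sufficiency follows from Lemma 2(i) and continuity.

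For necessity, let $f_i$ be the sum of the principal $i\times i$ minors of $F$. It has type $(qa,qb)$, and $F\succeq0$ at a point exactly when all $f_i\ge0$ there. For each nonzero $f_i$, cover the set $U$ of Lemma 3 by a polynomially bounded number of intervals of length $2$, and apply Lemma 4 to each. Let $\Lambda$ consist of all the resulting points, their conjugates, and $-1$. This list has the stated properties, and on the cylinder
$$
\beta(\omega,z)\ge0\ \Longrightarrow\ F(\omega,z)\succeq0 . \tag{11}
$$

Parametrize the circle by $z=(\tau_0+j\tau_1)/(\tau_0-j\tau_1)$, with $\tau\in\mathbb R^2\setminus\{0\}$. Then $\tilde F=|\tau|^{2b}F$ is a matrix form of degree $2b$ in $\tau$, and $\tilde\beta=|\tau|^2\beta$ is a binary quadratic form over $\mathbb R(\omega)$. By Lemma 2(i), $\tilde\beta$ takes a positive value whenever $j\omega\notin\Lambda$. We show that
$$
\tilde F=\tilde H_0^*\tilde H_0+\tilde\beta\,\tilde H_1^*\tilde H_1, \tag{12}
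$$
where $\tilde H_0,\tilde H_1$ are forms in $\tau$ of degrees $b,b-1$, with coefficients of polynomially bounded degree in $\mathbb C(\omega)$.

If $\tilde\beta$ is degenerate, it is nonnegative, so $\tilde F\succeq0$ everywhere. Lemma 5 with $\tau=(1,u)$ gives (12) with $\tilde H_1=0$.

Otherwise use the coordinates of Lemma 6 and substitute
$$
\tau_0=1+\kappa u^2,\qquad\tau_1=2u,\qquad t=1-\kappa u^2 .
$$
Then $\tilde\beta=t^2$, so $\tilde F\succeq0$ by (11). Clear the denominators in $\omega$ by a square and apply Lemma 5. This gives $\tilde F=H^*H$ with $\deg_uH\le2b$.

Each of $1,u,u^2$ is a linear form in $(\tau_0,\tau_1,t)$, so $H$ is a form of degree $b$ in these variables. Using $t^2=\tilde\beta$, write $H=\tilde H_0(\tau)+t\tilde H_1(\tau)$. The identity $\tilde F=H^*H$ is homogeneous, and the parametrized points are dense in the projective conic $t^2=\tilde\beta$. It therefore holds for both signs of $t$. Averaging the two identities gives (12).

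Return to the original coordinates and divide $\tilde H_i$ by $(\tau_0-j\tau_1)^{b-i}$. The result is a polynomial of degree at most $b-i$ in $z$. Clearing the denominators in $\omega$ gives (10). ∎

For fixed $\Lambda$ and $\sigma$, identity (10) is a linear equation in $F$ and the positive semidefinite Gram matrices of $H_0$ and $H_1$. It is thus a semidefinite constraint of polynomially bounded size.

## 5. Semi-Separable Kernels

In this section we turn Theorem 7 into an LMI and a functional. The construction combines the Bessel inequality method (Seuret and Gouaisbaut, 2015) with a dynamic multiplier, as in the theory of integral quadratic constraints (Megretski and Rantzer, 1997).

Let $h$ be a real Hurwitz polynomial of degree $\nu$, and put
$$
\Psi(s)=h(s)^{-1}(1,s,\dots,s^\nu)^T\otimes I_m .
$$
Starting at time $-1$, pass $y$ through a realization $\dot f=A_ff+B_fy$, $\xi=C_ff+D_fy$ of $\Psi$, of order $m\nu$ and with $A_f$ Hurwitz. Let $\xi_-(t)=\xi(t-1)$, and let $\zeta$ be the moments of $\xi$ for a list $\Lambda$.

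By (1) and (5), the vector $\eta=(x(t),f(t),f(t-1),\zeta(t))$ satisfies a linear equation $\dot\eta=\mathbf A\eta+\mathbf B(w,d)$. The signals $y,\xi,\xi_-$ are linear in $(\eta,w,d)$. For real symmetric $\mathbf P,S_0,S_1$ define
$$
\mathcal V=\eta^T\mathbf P\eta+\int_{-1}^0\xi^T(t+\theta)\big(S_0+(1+\theta)S_1\big)\xi(t+\theta)\,d\theta, \tag{13}
$$
$$
M=\xi^T(S_0+S_1)\xi-\xi_-^TS_0\xi_--\zeta^T(I\otimes S_1)\zeta-W(v).
$$
The LMI in the unknowns $\mathbf P,S_0,S_1$ is
$$
S_1\succeq0,\qquad 2\eta^T\mathbf P\big(\mathbf A\eta+\mathbf B(w,d)\big)+M<0\quad\text{for all }(\eta,w,d)\ne0 . \tag{14}
$$

**Theorem 8.** *Let $\rho(D)<1$ and $\det\Delta(j\omega)\ne0$ for all real $\omega$. The frequency inequality (4) holds if and only if (14) is feasible for some $h$ and $\Lambda$ whose degree and length are at most $(n+m+p)^c$. For any $h$ and $\Lambda$, a solution of (14) makes $\mathcal V$ satisfy the dissipation inequality (3).*

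**Proof.** The derivative of the integral in (13) is
$$
\xi^T(S_0+S_1)\xi-\xi_-^TS_0\xi_--\int_{-1}^0\xi^T(t+\theta)S_1\xi(t+\theta)\,d\theta .
$$
By Bessel's inequality, the last integral is at least $\zeta^T(I\otimes S_1)\zeta$. Thus (14) implies (3) for $\mathcal V$, and hence (4).

Conversely, assume (4).

*Step 1: elimination of $x$ and $d$.* For arbitrary complex $(x,y,w,d)$ put
$$
\varrho=(j\omega x-Ax-Bw-B_dd,\ \ y-Cx-Dw-D_dd),\qquad
\Omega_\omega=W(v)-\epsilon_1|v|^2+\kappa|\varrho|^2 .
$$
The hypotheses imply that $\Delta(j\omega)^{-1}$ is bounded. This follows from a Schur complement for large $|\omega|$, and from continuity elsewhere.

Suppose $w=e^{-j\omega}y$. Then $v$ differs by $O(|\varrho|)$ from the harmonic solution with the same $d$, and
$$
(1+\omega^2)|x|^2+|y|^2=O(|d|^2+|\varrho|^2),
$$
uniformly in $\omega$. By (4), $W(v)\ge\frac\epsilon2|d|^2-O(|\varrho|^2)$. For small $\epsilon_1,\epsilon_2>0$ and large $\kappa$, we therefore have
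$$
\Omega_\omega\ge\epsilon_2\big((1+\omega^2)|x|^2+|y|^2+|d|^2\big)\qquad\text{whenever }w=e^{-j\omega}y . \tag{15}
$$

In the variables $((1+j\omega)x,y,w,d)$, the form $\Omega_\omega$ has bounded coefficients. By (15), it is uniformly positive on the subspace $y=w=0$. Its minimum over $(x,d)$ is thus a form in $(y,w)$ with a bounded rational matrix $\Phi(\omega)$, and $\Phi(-\omega)=\overline{\Phi(\omega)}$.

Let $\delta(\omega)>0$ be the determinant of the $(x,d)$ block of $\Omega_\omega$. Then $\delta$ and $\delta\Phi$ are polynomials of degree at most $2n$. The matrix
$$
F=\delta\begin{bmatrix}I\\zI\end{bmatrix}^*\Phi\begin{bmatrix}I\\zI\end{bmatrix}
$$
has type $(2n,1)$, and is positive definite on the helix by (15).

*Step 2: the multipliers.* Apply Theorem 7 to $F$, with no exponent on the imaginary axis. Here $H_0=H_{00}+zH_{01}$, and $H_1$ does not depend on $z$. Put
$$
X_1=\frac{H_1^*H_1}{\delta|\sigma|^2},\qquad
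\Xi=\frac{[H_{00}\ \ H_{01}]^*[H_{00}\ \ H_{01}]}{\delta|\sigma|^2},\qquad
\Pi=\begin{bmatrix}1&0\\0&0\end{bmatrix}-[\alpha_0\ \ {-\alpha_1}]^*[\alpha_0\ \ {-\alpha_1}].
$$
By (10), the form $\Phi-\Xi-\Pi\otimes X_1$ vanishes on every vector $(y,zy)$ with $|z|=1$. Its off-diagonal blocks are therefore zero, and its diagonal blocks sum to zero. Since $\Xi\succeq0$, we obtain
$$
\Phi\succeq\operatorname{diag}(X_0,-X_0)+\Pi\otimes X_1,\qquad X_1\succeq0, \tag{16}
$$
with Hermitian rational $X_0,X_1$ of polynomially bounded degree.

Evaluate (16) on $(y,e^{-j\omega}y)$. By Lemma 2(i), $\beta$ is bounded away from zero on the helix, so $X_1$ is bounded. The matrix $\Pi$ is also bounded. The two diagonal blocks of (16) then bound $X_0$ from above and below.

*Step 3: realization.* Since $X_0,X_1$ are bounded, they have a common denominator $|h(j\omega)|^2$, with $h$ real, Hurwitz and of polynomially bounded degree $\nu$. Their numerators have degree at most $2\nu$. Hence $X_i=\Psi(j\omega)^*S_i\Psi(j\omega)$ for constant Hermitian $S_i$. Polynomial spectral factorization allows $S_1\succeq0$. Averaging (16) with its complex conjugate at $-\omega$ shows that each $S_i$ may be replaced by its real part.

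Now suppose $j\omega\eta=\mathbf A\eta+\mathbf B(w,d)$. Then $\varrho=0$, $\xi=\Psi y$, $\xi_-=\Psi w$ and $\zeta=\alpha_0\otimes\xi-\alpha_1\otimes\xi_-$. By (16) and the definition of $\Phi$,
$$
M=\begin{bmatrix}y\\w\end{bmatrix}^*\big(\operatorname{diag}(X_0,-X_0)+\Pi\otimes X_1\big)\begin{bmatrix}y\\w\end{bmatrix}-W(v)\le\Omega_\omega-W(v)=-\epsilon_1|v|^2 .
$$
If $v=0$, then $\eta=0$, because $A_f$ and $L$ have no imaginary eigenvalues. Letting $\omega\to\infty$ with $(w,d)$ fixed gives $M\le-\epsilon_1(|w|^2+|d|^2)$ at $\eta=0$. Lemma 1 now provides $\mathbf P$. ∎

The margin affects the constants $\epsilon_1$ and $\kappa$, but none of the degree bounds. We next remove the filter state and obtain a functional on the original state space.

**Theorem 9.** *Suppose $W(x,w,0)\le0$ for all $x,w$, as is the case for gain and passivity bounds. The following are equivalent.*

*(a) System (1) is exponentially stable and satisfies (4).*

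*(b) Inequality (3) holds for a coercive functional (2) in which $S$ is affine and the kernel is semi-separable and exponential, of rank at most $(n+m+p)^c$.*

**Proof.** Assume (b). Then (4) holds. For $d=0$, the functional $V$ is nonincreasing and $\epsilon\int_0^\infty|v|^2\le V(0)$. Since $\int_0^\infty\|y_t\|^2dt\le\int_0^\infty|w|^2dt$, we get
$$
tV(t)\le\int_0^\infty V\,d\tau\le\text{const}\cdot V(0).
$$
So $V$ is at least halved over a fixed time. By coercivity, the system is exponentially stable.

Assume (a), and take $\mathcal V$ from Theorem 8. At time $0$ it is a bounded quadratic form $\mathcal V(\psi,\phi,f_0)$, where $f_0=f(-1)$ is arbitrary and
$$
\xi(\theta)=C_fe^{A_f(1+\theta)}f_0+D_f\phi(\theta)+\int_{-1}^\theta C_fe^{A_f(\theta-s)}B_f\phi(s)\,ds . \tag{17}
$$
For $d=0$, the system and the filter decay, so $\mathcal V\to0$. Hence
$$
\mathcal V(\psi,\phi,f_0)\ge\epsilon\int_0^\infty(|x|^2+|w|^2)\,dt\ge\epsilon'(|\psi|^2+\|\phi\|^2).
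$$
The last step uses $\int_0^1|w|^2=\|\phi\|^2$ and $|\psi|^2\le2\int_0^1(|x|^2+|\dot x|^2)$.

Thus $V(\psi,\phi)=\min_{f_0}\mathcal V(\psi,\phi,f_0)$ exists and is a coercive quadratic form. Starting the filter at a minimizer gives $V(0)=\mathcal V(0)$ and $V(t)\le\mathcal V(t)$. So $V$ satisfies (3).

To identify its kernel, substitute (17) into (13). Put $\hat S(\theta)=S_0+(1+\theta)S_1$ and $k(t)=C_fe^{A_ft}B_f$. For $f_0=0$, the integral in (13) contributes the affine multiplier $D_f^T\hat S(\theta)D_f$ and, for $s>\theta$, the kernel
$$
D_f^T\hat S(s)k(s-\theta)+\int_s^0k^T(t-s)\hat S(t)k(t-\theta)\,dt .
$$
Its entries are sums of products of an exponential polynomial in $s$ and one in $\theta$. The term $\eta^T\mathbf P\eta$ and the minimization over $f_0$ add a quadratic form in $\psi$ and finitely many moments of $\phi$ against exponential polynomials.

All these functions arise from $Z$ and $e^{\pm A_f\theta}$ by a fixed number of products and integrations. Their exponents and multiplicities therefore form a list of polynomially bounded length, which proves (b). ∎

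**Remark 10.** As in the classical Kalman–Yakubovich–Popov lemma, (14) imposes no sign on $\mathcal V$, and $S_0$ may be indefinite. It certifies dissipation and does not by itself certify stability.

**Remark 11.** These theorems bound the size of a certificate. They are not a faster test, since the exponents are constructed from zeros of quasi-polynomials. The constant $c$ given by the proofs is large, and no attempt has been made to reduce it.

## 6. Controller Synthesis

In this section we give two consequences for design. Add a term $B_uu$, with $u\in\mathbb R^{n_u}$, to the differential equation in (1), and let the output $e$ be linear in $(v,u)$. Consider the feedback structure used by Miao et al. (2017),
$$
u(t)=K_0x(t)+K_1y(t-1)+\int_{-1}^0K_2(\theta)y(t+\theta)\,d\theta . \tag{18}
$$

**Proposition 2:** *Let $\rho(D)<1$, and let the entries of $K_2$ lie in $E_{\Lambda_0}$ for a list of length $k$; for example, they may be polynomials of degree less than $k$. Suppose the closed loop is exponentially stable with $L_2$-gain less than $\gamma$. Then it has a functional as in Theorem 9(b), for the supply rate $\gamma^2|d|^2-|e|^2$, of rank at most $(n+m+p+n_u+k)^c$.*

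**Proof.** Put $\tilde K_2=e^{\delta\theta}K_2$. For small $\delta>0$, its exponents are off the imaginary axis. Write (18) with $\tilde K_2$ in place of $K_2$, plus the error $d'=\int(K_2-\tilde K_2)y_t$, and regard $d'$ as a further input. By (5), the moments of $y_t$ for the shifted exponents can be appended to $x$. This gives a system of the form (1) with $n+km$ states and $p+n_u$ inputs.

Its characteristic function is that of the closed loop with $\tilde K_2$, times a polynomial without imaginary zeros. For small $\delta$, it therefore satisfies the hypotheses of Theorem 8. As $\delta\to0$, its frequency response from $(d,d')$ to $(y,e)$ converges uniformly to the bounded response obtained with $K_2$. Hence there are $\kappa,\epsilon_0>0$, independent of small $\delta$, such that the supply rate
$$
\gamma^2|d|^2-|e|^2+\kappa|d'|^2-\epsilon_0|y|^2
$$
satisfies the frequency inequality.

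Apply Theorem 8 and add $\epsilon_0\int_{-1}^0(1+\theta)|y(t+\theta)|^2d\theta$ to the resulting functional. The added term has derivative $\epsilon_0|y|^2-\epsilon_0\|y_t\|^2$. For small $\delta$,
$$
\kappa|d'|^2\le\kappa\|K_2-\tilde K_2\|^2\|y_t\|^2\le\epsilon_0\|y_t\|^2 .
$$
So (3) holds for the original closed loop. Coercivity and removal of the filter state follow as in Theorem 9. ∎

Invertible operators with semi-separable kernels are inverted by solving a linear ordinary differential equation (Gohberg and Kaashoek, 1984). The inversion step of Miao et al. thus remains available in this class.

Next, consider a design problem whose closed-loop map is affine in finitely many parameters $\vartheta_i$, as when the Youla parameter ranges over a finite-dimensional space:
$$
T_\vartheta(s)=\frac{N_\vartheta(s,e^{-s})}{\chi(s,e^{-s})},\qquad N_\vartheta=N_0+\sum_i\vartheta_iN_i .
$$
Here $\chi\ne0$ is a scalar polynomial and the $N_i$ are $q_1\times q_2$ polynomial matrices. All have degree at most $a$ in the first variable and at most $b$ in the second, and each $N_i/\chi$ defines an element of $H_\infty$. With $s=j\omega$, put
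$$
F_{\vartheta,\gamma}(\omega,z)=\begin{bmatrix}\gamma|\chi|^2I&\bar\chi N_\vartheta\\ \chi N_\vartheta^*&\gamma|\chi|^2I\end{bmatrix}.
$$

**Proposition 3:** *There are $\Lambda$ and $\sigma$, depending on the problem, such that minimizing $\gamma$ subject to (10) for $F_{\vartheta,\gamma}$ is a semidefinite program with Gram matrices of size at most $(a+b+q_1+q_2)^c$, whose optimal value is attained and equals $\min_\vartheta\|T_\vartheta\|_\infty$.*

**Proof.** The matrix $F_{\vartheta,\gamma}$ is affine in $(\vartheta,\gamma)$ and has type $(2a,b)$. It is positive semidefinite on the helix exactly when $\|T_\vartheta\|_\infty\le\gamma$. So every feasible point gives a valid bound. The distance from a point to a finite-dimensional subspace of $H_\infty$ is attained, so an optimal pair $(\vartheta_*,\gamma_*)$ exists. Theorem 7, applied to $F_{\vartheta_*,\gamma_*}$, provides $\Lambda$ and $\sigma$ for which this pair is feasible. ∎

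With no parameters and $\chi=\det\Delta$, Proposition 3 says that the $H_\infty$ norm of a stable system (1) is exactly the value of a semidefinite program of polynomially bounded size.

The following example shows that the exponents must be adapted to the system. Consider the stable system
$$
\dot x(t)=-x(t)-\tfrac\pi4x(t-1)+d(t),\qquad e=x,
$$
and let $F=|j\omega+1+\frac\pi4z|^2-1-\frac{\pi^2}{16}$. Then
$$
F(\omega,e^{-j\varphi})=\omega^2+\tfrac\pi2(\cos\varphi-\omega\sin\varphi).
$$
On the helix $\varphi=\omega$, this function is even, and its derivative is
$$
\omega\Big[2-\tfrac\pi2\Big(\frac{2\sin\omega}{\omega}+\cos\omega\Big)\Big].
$$
The bracket increases on $(0,\pi)$ and vanishes at $\pi/2$, where $F=0$. For $\omega\ge\pi$ we have $F\ge\omega^2-\frac\pi2(1+\omega)>0$. Hence $F\ge0$ on the helix, and the $H_\infty$ norm is $(1+\pi^2/16)^{-1/2}$. Theorem 7 certifies this value exactly.

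At $\omega=\varphi=\pi/2$, however, $\partial F/\partial\varphi=-\pi/2$, so $F$ takes negative values arbitrarily close to that point. If $j\pi/2\notin\Lambda$, then $\beta>0$ nearby by Lemma 2(i), and (10) is impossible. Every representation (10) must therefore use the exponents $\pm j\pi/2$. In particular, no polynomial basis $Z$, of any degree, yields one.

## 7. Conclusions

For coupled differential-difference equations with one delay, a stable difference operator and no imaginary characteristic roots, every strict frequency inequality has an LMI certificate of size polynomial in the dimensions. For stable systems, strict gain and passivity bounds are proved by complete quadratic functionals with semi-separable exponential kernels of polynomially bounded rank. Separable kernels have no such bound in any basis. The results do not cover incommensurate delays, and they do not bound the order of a controller that is optimal among all controllers.
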